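# Topology of Planar Curvature-Bounded Paths with a Prescribed Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the space of all planar curvature-bounded paths that join two oriented points with a prescribed length and a prescribed total turning. Earlier work decides when a path of the prescribed length exists. Here the homotopy type of the whole space is determined, for all endpoints and all lengths outside an explicit discrete set. At the exceptional lengths the same answer holds in the sense of shape theory. A nonempty space has the type of a point, a sphere, or a wedge of two spheres. All such types occur, except the wedge of two spheres of the same even dimension. The type is read off from finitely many planar sets, each defined by two explicit inequalities. In particular, the space has at most two connected components, and an invariant that distinguishes them is given. For aligned endpoints and zero turning, the interval of unattainable lengths is the first member of an infinite nested sequence of intervals, which governs the dimension of the sphere.

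**Keywords:** Dubins vehicle · Curvature-bounded path · Path elongation · Prescribed arrival time · Homotopy type

## 1 Introduction

A Dubins vehicle moves forward at constant speed with a lower bound on its turning radius. Its shortest paths between two oriented points were found by Dubins [1]. When several vehicles must arrive together, each needs a path of a given length instead. This has led to a literature on path elongation [2, 3, 4] and on reachable sets at a fixed time [5, 6]. Chen, Wang, and Lu [7] described the attainable lengths between two oriented points: they form a half-line from which at most one open interval has been removed.

That result says when the space of paths of a given length is nonempty. It does not say whether one such path can be deformed into another without changing the arrival time, or whether a family of such paths can be contracted to a single one. These questions arise whenever a plan is modified continuously under a timing constraint.

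With the length left free, the corresponding questions go back to Dubins [8]. The connected components were classified by Ayala and Rubinstein [9] and by Saldanha and Zühlke [10]; see also [11]. The closest earlier result is due to Saldanha and Zühlke [12]. For a strict curvature bound and free length, they proved that the paths with given endpoints and total turning form a space that is contractible or homotopy equivalent to a sphere. Their deformations stretch the paths, so they do not apply when the length is fixed. The topology at fixed length does not appear to have been determined before.

This paper determines it, for the class of paths used in [1]. Outside a discrete set of critical lengths, a nonempty space of paths with given endpoints, turning, and length is homotopy equivalent to one of

$$
\text{a point},\qquad \mathbb S^j\ \ (j\ge0),\qquad \mathbb S^j\vee\mathbb S^l\ \ (0\le j<l,\ \text{or } j=l \text{ odd}).
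$$

Every entry of this list occurs, and an explicit rule selects the right one (cf. Theorem 1). At a critical length we prove the same statement up to shape equivalence, which still determines the connected components and the Čech cohomology. The wedges have no counterpart at free length.

The proof starts from the observation that the length and displacement of a path depend only on how long it spends at each heading. Paths are sorted by the way their heading alternates between its minimum and its maximum. Each pattern of alternation forces a minimum time at each heading, and the remaining time can be distributed freely. This reduces the path space to a finite complex (cf. Proposition 3), which is computed by counting sign changes (cf. Propositions 1 and 4). The use of alternating patterns to cover a space of curves comes from [10, 12], where the patterns describe curves whose headings span an angle at or near $\pi$. The insertion of straight segments is also used there, under the name of grafting.

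Section 2 fixes the notation. Section 3 contains the proofs and ends with the main theorem. Section 4 gives examples, and Section 5 concludes.

## 2 Definitions and Notations

The plane is identified with $\mathbb C$, and the curvature bound is scaled to $1$.

**Definition 1.** A *curvature-bounded path* of length $s$ is a curve $\gamma:[0,s]\to\mathbb C$ with $\gamma'=e^{i\theta}$, where the *heading* $\theta:[0,s]\to\mathbb R$ is $1$-Lipschitz. Its *total turning* is $\theta(s)-\theta(0)$. For oriented points $X$ and $Y$, possibly equal, $\Gamma_{s,\phi}(X,Y)$ is the space of such paths from $X$ to $Y$ with length $s$ and total turning $\phi$, in the $C^1$ topology.

This class contains the piecewise $C^2$ paths of [7]. The space of all paths of length $s$ from $X$ to $Y$ is a finite disjoint union of the spaces $\Gamma_{s,\phi}(X,Y)$.

After an isometry, $\phi=2\alpha\ge0$, and the paths run from $0$ to a point $p$ with $\theta(0)=-\alpha$ and $\theta(s)=\alpha$. Let $K$ be the compact convex set of $1$-Lipschitz functions on $[0,s]$ with these end values, in the uniform norm. Put $n(t)=(1,e^{it})\in\mathbb R\times\mathbb C$. The path space becomes

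$$
\Gamma=\Big\{\theta\in K:\ \int_0^s n(\theta(t))\,dt=(s,p)\Big\}.
$$

If $s\le|p|$, it has at most one element. **We assume $s>|p|$ throughout**, so no element of $\Gamma$ is constant.

**Definition 2.** A *word* is an alternating string of at least two signs. The words are

$$
A_m=(-+)^m,\qquad B_m=(+-)^m,\qquad U_m=(+-)^m+,\qquad V_m=-(+-)^m\qquad(m\ge1).
$$

A word $\sigma$ has $r_-$ minus signs, $r_+$ plus signs, and length $|\sigma|=r_-+r_+$. It is *even* if $|\sigma|$ is even. Words are partially ordered by setting $\tau<\sigma$ when $|\tau|<|\sigma|$. A nonconstant function *contains* $\sigma$ if it attains its minimum $(-)$ and its maximum $(+)$ at successive times in the order spelled by $\sigma$.

**Definition 3.** A *window* is an interval $W=[a,b]\supset[-\alpha,\alpha]$, also regarded as a point $(a,b)$ of the plane. We write $c=(a+b)/2$ for its centre, $2\beta=b-a$ for its width, and $\hat a=a+2\pi$. A window is *low* if $b=\alpha$ and *high* if $a=-\alpha$.

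The *zigzag* $\zeta_{\sigma,W}$ is the function with slopes $\pm1$ that starts at $-\alpha$, visits $a$ and $b$ in the order spelled by $\sigma$, and ends at $\alpha$. Let $\chi_I$ denote Lebesgue measure on $I$. The time that the zigzag spends at each heading is the measure $\mu_\sigma=\mu_\sigma(W)$ given by

$$
\begin{aligned}
\mu_{A_m}&=2m\chi_{[a,b]}-\chi_{[-\alpha,\alpha]}, &\qquad \mu_{U_m}&=\mu_{B_m}+2\chi_{[\alpha,b]},\\
\mu_{B_m}&=2m\chi_{[a,b]}+\chi_{[-\alpha,\alpha]}, & \mu_{V_m}&=\mu_{B_m}+2\chi_{[a,-\alpha]}.
\end{aligned}\tag{1}
$$

The *residual* is $R_\sigma(W)=(s,p)-\int n\,d\mu_\sigma$. Writing $R_\sigma(W)=(\rho,z)$, we have

$$
\rho=s_\sigma-2r_+b+2r_-a,\qquad z=q_\sigma+2i\,(r_+e^{ib}-r_-e^{ia}).\tag{2}
$$

Here $(s_\sigma,q_\sigma)$ equals $(s+2\alpha,\,p+2\sin\alpha)$, $(s-2\alpha,\,p-2\sin\alpha)$, $(s,\,p-2i\cos\alpha)$, and $(s,\,p+2i\cos\alpha)$ for $A_m$, $B_m$, $U_m$, and $V_m$, respectively.

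Let $\mathcal C(W)$ be the convex cone generated by $n(W)$. The convex hull of an arc is a circular segment, so $(\rho,z)\in\mathcal C(W)$ if and only if

$$
|z|\le\rho\qquad\text{and}\qquad \operatorname{Re}(ze^{-ic})\ge\rho\cos\min\{\beta,\pi\}.\tag{3}
$$

**Definition 4.** $P_\sigma$ is the set of windows whose residual (2) satisfies both inequalities in (3), and $Q_\sigma$ is the set for which it satisfies the first. A component of $P_\sigma$ is *low* (resp. *high*) if it contains a low (resp. high) window. Set

$$
\mathcal N=\{\sigma: P_\sigma\neq\emptyset\},\qquad
\mathcal M=\{\sigma:\text{some component of }P_\sigma\text{ is both low and high}\}.
$$

The sets $P_\sigma$ and $Q_\sigma$ are compact. Comparing the measures in (1) gives

$$
P_{A_m}\supset P_{B_m}\supset P_{U_m}\cup P_{V_m},\qquad P_{U_m}\cap P_{V_m}\supset P_{A_{m+1}}.\tag{4}
$$

Hence $\mathcal N$ and $\mathcal M$ are downward closed.

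**Remark 1.** By (1), $P_{B_m}$ and $P_{U_m}$ have the same low windows, and so do $P_{V_m}$ and $P_{A_{m+1}}$. Likewise, $P_{B_m}$ and $P_{V_m}$ have the same high windows, and so do $P_{U_m}$ and $P_{A_{m+1}}$.

**Remark 2.** The map $\theta(t)\mapsto-\theta(s-t)$ preserves $K$ and replaces $p$ by $\bar p$. It sends $[a,b]$ to $[-b,-a]$, fixes $A_m$ and $B_m$, and exchanges $U_m$ with $V_m$ and low with high. We call it *the symmetry*. It allows us to assume $\operatorname{Im}p\ge0$ when convenient.

**Definition 5.** The length $s$ is *critical* if one of the following holds:

- modulo $2\pi$, it is the length of a CSC path from $X$ to $Y$, that is, a unit circular arc, a segment, and a unit circular arc, any of which may be trivial;
- $R_\sigma(W)=0$ for some word $\sigma$ and some window $W$ of width less than $2\pi$.

For a finite partially ordered set $\mathcal D$, let $|\mathcal D|$ be the simplicial complex whose simplices are the chains of $\mathcal D$. Suspension is denoted by $\Sigma$, with $\mathbb S^{-1}=\emptyset$ and $\Sigma\emptyset=\mathbb S^0$.

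**Remark 3.** Let $\mathcal D$ be a finite downward closed set of words. If it has exactly one longest word, then $|\mathcal D|$ is a cone. Otherwise $\mathcal D$ consists of all words of length at most some $k\ge1$. Then $|\mathcal D|$ is the join of $k-1$ copies of $\mathbb S^0$, which is $\mathbb S^{k-2}$.

We use the following standard facts about absolute neighbourhood retracts (ANRs) [13, 14]. Open subsets of $K$ or of a finite complex are ANRs, and so are their retracts. A map from a closed subset of a metric space to an ANR extends to a neighbourhood, and it extends to the whole space if it is null-homotopic. Two maps to an ANR that are homotopic on a closed subset are homotopic on a neighbourhood of it.

A nonempty compact metric space has *trivial shape* if every map from it to an ANR is null-homotopic. A map $f:Z\to Z'$ is a *shape equivalence* if composition with $f$ is a bijection of homotopy classes $[Z',\Omega]\to[Z,\Omega]$ for every ANR $\Omega$. A shape equivalence between ANRs is a homotopy equivalence.

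## 3 Homotopy Type of the Path Space

### 3.1 Structure of the Sets of Windows

We first explain the meaning of $P_\sigma$.

**Lemma 1.** *A window $W$ lies in $P_\sigma$ if and only if some $\theta\in\Gamma$ has range $W$ and contains $\sigma$. In that case $|\sigma|\le 1+s/\big(2\arccos(|p|/s)\big)$. In particular, $\mathcal N$ is finite.*

Proof. A $1$-Lipschitz function needs at least time $|I|$ to cross an interval $I$. If $\theta$ has range $W$ and contains $\sigma$, the image of Lebesgue measure under $\theta$ therefore dominates $\mu_\sigma(W)$. The difference is carried by $W$, so $R_\sigma(W)\in\mathcal C(W)$.

Conversely, write $R_\sigma(W)=\sum\rho_jn(\psi_j)$ with $\rho_j\ge0$ and $\psi_j\in W$. Letting the zigzag pause for time $\rho_j$ at heading $\psi_j$ gives the required $\theta$.

Finally, $s\ge2(|\sigma|-1)\beta$, and $|p|\ge s\cos\beta$ when $\beta\le\pi$. These give the bound. □

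From now on, signed measures are read on the circle $\mathbb R/2\pi\mathbb Z$. The next lemma is the classical Chebyshev property of $1,\cos,\sin$ [15].

**Lemma 2.** *Let $x\le y\le x+2\pi$, and let $\nu$ be a signed measure with $\int n\,d\nu=0$. If $\nu\ge0$ on one of the open arcs $(x,y)$, $(y,x+2\pi)$ and $\nu\le0$ on the other, then $\nu$ vanishes on both.*

Proof. The function $\cos(t-\frac{x+y}2)-\cos\frac{y-x}2$ has zero $\nu$-integral. It is positive on the first arc, negative on the second, and zero at $x$ and $y$. □

**Lemma 3.** *Suppose that $Q_\sigma\ne\emptyset$.*

1. *If $W\in P_\sigma$ and $W\subset W'\in Q_\sigma$, then $W'$ lies in the same component of $P_\sigma$ as $W$.*
2. *The centres of the windows in $Q_\sigma$ fill a compact interval $J$. For $c\in J$, the widest window $W(c)\in Q_\sigma$ with centre $c$ has positive width and satisfies $|z|=\rho$. Both its ends are continuous and strictly increasing in $c$.*
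3. *Let $G=\{c\in J:W(c)\in P_\sigma\}$. Then $P_\sigma$ deformation retracts onto $\{W(c):c\in G\}$ without changing centres, so each of its components is contractible. A component is low if and only if it contains $W(\min J)$, and high if and only if it contains $W(\max J)$.*

Proof. If $W\subsetneq W'=[a',b']$, then

$$
\mu_\sigma(W')-\mu_\sigma(W)=2r_-\chi_{[a',a]}+2r_+\chi_{[b,b']}.
$$

Thus $W'\in Q_\sigma$ implies $|z|<\rho$ at $W$. In particular, $Q_\sigma$ is closed under shrinking windows, and so it is connected.

(1) Suppose $W'\notin P_\sigma$. Then $W'$ has width less than $2\pi$, and (3) shows that $R_\sigma(W')=\int n\,d\nu'$ for some $\nu'\ge0$ on the complementary arc $[b',a'+2\pi]$. Also $R_\sigma(W)=\int n\,d\nu$ for some $\nu\ge0$ on $W$. The measure $\nu'+\mu_\sigma(W')-\mu_\sigma(W)-\nu$ contradicts Lemma 2 for the arc $(a,b)$. Hence $W'\in P_\sigma$, and the same holds for every window between $W$ and $W'$.

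(2) Maximality gives $|z|=\rho$. This excludes the window $[0,0]$, whose residual is $(s,p)$. It also shows that two distinct windows $W(c)$ are never nested. Both ends are therefore strictly increasing. They are continuous because their sum is $2c$.

(3) By (1), each window of $P_\sigma$ can be widened linearly to $W(c)$ within $P_\sigma$. Let $[a^*,\alpha]$ be the widest low window of $Q_\sigma$. Every $[a,b]\in Q_\sigma$ has $[a,\alpha]\in Q_\sigma$, so $a\ge a^*$. Hence $W(\min J)=[a^*,\alpha]$, and (1) gives the claim about low components. The other claim follows by the symmetry. □

Thus the components of $P_\sigma$ are ordered by their centres. Moreover, $\sigma\in\mathcal M$ exactly when $G=J$, and $P_\sigma$ is then connected.

For $c\in G$, call $W(c)$ an *entry* if $c$ is a limit from below of points of $J\setminus G$, and an *exit* if it is such a limit from above. A component that is not low begins with an entry. A component that is not high ends with an exit.

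The following identity will be used repeatedly. If $a_1<a_2$, $b_1<b_2$, and $R_\sigma(W_j)=\rho_jn(\psi_j)$ for $j=1,2$, then $\int n\,d\nu=0$ for

$$
\nu=2r_+\chi_{[b_1,b_2]}-2r_-\chi_{[\hat a_1,\hat a_2]}+\rho_2\delta_{\psi_2}-\rho_1\delta_{\psi_1}.\tag{5}
$$

**Lemma 4.** *Every entry or exit satisfies $\alpha\le b\le\hat a\le2\pi-\alpha$. Its residual is $\rho\,n(b)$ if it is an entry and $\rho\,n(\hat a)$ if it is an exit. If $\sigma$ is even and $Q_\sigma$ contains a window of width at least $2\pi$, then $G=J$. In particular, $b<\hat a$ at the entries and exits of even words.*

Proof. For $c\in J\setminus G$, the window $W(c)$ has width less than $2\pi$, and its residual is $\rho\,n(\psi)$ with $\rho>0$ and $b<\psi<\hat a$. Passing to the limit gives the inequalities. At an entry or exit the residual lies in $\mathcal C(W)$, so it equals $\rho\,n(b)$ or $\rho\,n(\hat a)$.

Suppose an exit $W_1$ has residual $\rho_1n(b_1)$ with $\rho_1>0$ and $b_1<\hat a_1$. Take $W_2=W(c_2)$ with $c_2\in J\setminus G$ slightly above $c_1$. By continuity, $b_1<b_2<\psi_2<\hat a_1$. The measure (5) then contradicts Lemma 2 for the arc $(b_1,\psi_2)$. Entries are handled by the symmetry.

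Now let $\sigma$ be even, and suppose that $c\in J\setminus G$, so that $\alpha<\pi$. If $Q_\sigma$ contains a window of width at least $2\pi$, it contains one of width exactly $2\pi$. By (2), all windows of that width have the same residual. So $Q_\sigma$ contains $[c-\pi,c+\pi]$, contradicting the maximality of $W(c)$. □

**Lemma 5.** *Let $\tau=\sigma\in\{A_m,B_m,U_m\}$, or let $(\tau,\sigma)$ be one of*

$$
(A_m,B_m),\qquad(B_m,U_m),\qquad(U_m,A_{m+1}).\tag{6}
$$

*Then an entry $W_1$ of $\sigma$ and an entry $W_2$ of $\tau$ cannot satisfy both $a_1<a_2$ and $b_1<b_2$.*

Proof. On the circle, $\mu_\sigma(W_1)-\mu_\tau(W_1)=2\chi_T$. Here $T$ is empty if $\sigma=\tau$, and it equals $[-\alpha,\alpha]$, $[\alpha,b_1]$, and $[\hat a_1,2\pi-\alpha]$ in the three cases of (6). Let $r_\pm$ refer to $\tau$. If both inequalities hold, Lemma 4 shows that $\int n\,d\nu=0$ for

$$
\nu=2r_+\chi_{[b_1,b_2]}-2r_-\chi_{[\hat a_1,\hat a_2]}-2\chi_T+\rho_2\delta_{b_2}-\rho_1\delta_{b_1}.
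$$

Clearly $\nu\le0$ outside $[b_1,b_2]$. On $(b_1,b_2)$ we have $\nu\ge0$. Indeed $r_+\ge r_-$, and $T$ can meet this arc only in the last case of (6), where $r_+=r_-+1$.

If $\tau$ is even, then $b_2<\hat a_2$, and $\nu$ has negative density just below $\hat a_2$. If $\tau=U_m$, then $\nu$ has positive density just above $b_1$. For $\sigma=\tau$ this follows from $r_+>r_-$, and for $\sigma=A_{m+1}$ from $b_1<\hat a_1$. Each case contradicts Lemma 2. □

**Proposition 1.** *Suppose that $\operatorname{Im}p\ge0$.*

1. *If $\sigma$ is even and $P_\sigma$ has a low window, then it has a high window.*
2. *A disconnected $P_\sigma$ has exactly two components, and the lower one is low. If $\sigma$ is even or $\operatorname{Im}p=0$, the upper one is high.*
3. *Let $(\tau,\sigma)$ be as in (6), with $P_\tau$ disconnected. Every component of $P_\sigma$ that is not low lies in the upper component of $P_\tau$. For the pair $(A_m,B_m)$, every component that is not high lies in the lower one.*

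Proof. (1) If the low window has width at least $2\pi$, apply Lemma 4. Otherwise $-\pi<c\le0$. By (2), $\rho$ depends only on $\beta$, and $z=q_\sigma-4me^{ic}\sin\beta$ with $\operatorname{Im}q_\sigma\ge0$. Replacing $c$ by $-c$ does not decrease $\operatorname{Re}(q_\sigma e^{-ic})$, so it preserves both inequalities in (3). The new window is high.

(2) By Lemma 5, the words $A_m,B_m,U_m$ have at most one entry. Lemma 5 does not depend on the sign of $\operatorname{Im}p$, so by the symmetry $A_m,B_m,V_m$ have at most one exit. It remains to show that the lower component of a disconnected $P_{V_m}$ is low. The assertion about $U_m$ for $\operatorname{Im}p=0$ then follows by the symmetry.

Suppose that this component is not low. Then $V_m$ has an entry $W_1$, an exit $W_2$, and an entry $W_3$ with $c_1\le c_2<c_3$. Recall that $r_-=m+1$ and $r_+=m$.

If $b_1=\hat a_1$, the measure (5) for $W_1,W_3$ is nonpositive and nonzero away from the point $b_3$. If $b_3\notin(\hat a_2,\hat a_3)$, the measure (5) for $W_2,W_3$ is negative on that arc and nonnegative outside its closure. Lemma 2 excludes both possibilities. Hence

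$$
\alpha\le b_1<\hat a_1\le\hat a_2<b_3<\hat a_3\le2\pi-\alpha .
$$

Put $q=p+2i\cos\alpha$ and $h(x)=2-\operatorname{Im}(qe^{-ix})$. By (2) and Lemma 4,

$$
h(b)=2(m+1)(1-\cos2\beta)\ \text{ at an entry},\qquad h(\hat a)=-2m(1-\cos2\beta)\ \text{ at an exit}.
$$

Thus $h(b_1)>0$, $h(\hat a_2)\le0$, and $h(b_3)>0$.

The component of $\{h\le0\}$ containing $\hat a_2$ is therefore an interval $[x_0-\delta,x_0+\delta]\subset(\alpha,2\pi-\alpha)$. Here $q=i|q|e^{ix_0}$, $h(x)=2-|q|\cos(x-x_0)$, and $|q|\cos\delta=2$ with $0\le\delta<\pi/2$. It follows that

$$
\operatorname{Im}q=|q|\cos x_0<|q|\cos(\alpha+\delta)\le|q|\cos\alpha\cos\delta=2\cos\alpha .
$$

So $\operatorname{Im}p<0$, a contradiction.

(3) Let $W_1$ be the entry of the given component of $P_\sigma$, and let $W_2$ be the entry of the upper component of $P_\tau$. If $W_1$ lies in the lower component, then $c_1<c_2$, and the two windows are not nested by Lemma 3(1). Hence $a_1<a_2$ and $b_1<b_2$, contradicting Lemma 5. The last assertion follows in the same way from the mirror image of Lemma 5. □

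### 3.2 Reduction to a Finite Complex

A *cell* is a pair $v=(\sigma,D)$, where $D$ is a component of $P_\sigma$. We set $(\tau,D)<(\sigma,D')$ if $\tau<\sigma$ and $D\supset D'$. By Lemma 1, Proposition 1, and the symmetry, the cells form a finite partially ordered set $\mathcal P$. Define the closed sets

$$
\Gamma_v=\{\theta\in\Gamma:\ \theta\text{ contains }\sigma,\text{ and the range of }\theta\text{ lies in }D\}.
$$

We shall show that each $\Gamma_v$ has trivial shape. Several choices in the proof cannot be made continuously, but each is made from a convex set. The following lemma of Vietoris type deals with such choices.

**Lemma 6.** *Let $Z$ be a compact metric space and $\Xi$ a compact convex subset of a Banach space. Let $\mathcal G\subset Z\times\Xi$ be closed, and suppose that all fibres of the projection $\mathrm{pr}:\mathcal G\to Z$ are nonempty and convex. Let $\Omega$ be an ANR.*

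1. *Every map $\mathcal G\to\Omega$ is homotopic to $g\circ\mathrm{pr}$ for some $g:Z\to\Omega$.*
2. *If $g\circ\mathrm{pr}$ is null-homotopic, so is $g$.*

Proof. Cellina's approximate selection theorem [16, §1.12] states that, under these hypotheses, for each $\delta>0$ there is a continuous $\xi_\delta:Z\to\Xi$ whose graph lies within $\delta$ of $\mathcal G$.

For (1), extend the map to a neighbourhood $O$ of $\mathcal G$. For small $\delta$, every segment from a point $(x,\xi)\in\mathcal G$ to $(x,\xi_\delta(x))$ lies in $O$. Indeed, any limit of such segments as $\delta\to0$ has both ends in one fibre, and so lies in $\mathcal G$. Moving along these segments gives the homotopy.

For (2), the map $(x,\xi)\mapsto g(x)$ is null-homotopic on a neighbourhood of $\mathcal G$. Restrict it to the graph of $\xi_\delta$. □

**Proposition 2.** *For every cell $v=(\sigma,D)$, the set $\Gamma_v$ has trivial shape.*

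Proof. *Step 1: freeing the parametrization.* Let $\Xi$ be the set of nonnegative measures of mass $s$ on $[0,s]$, with the weak topology. It is affinely homeomorphic to a compact convex subset of Hilbert space. Let $\mathcal G$ consist of the pairs $(u,\xi)\in K\times\Xi$ such that $u$ contains $\sigma$, its range $W$ lies in $D$, and

$$
\xi\ge|u'|\,dt,\qquad\int n(u)\,d\xi=(s,p).
$$

The inequality means $\xi\pm u'dt\ge0$, which is a closed condition. So $\mathcal G$ is compact, with convex fibres over its projection $Z\subset K$. A function $u\in K$ that contains $\sigma$ and has range $W\in D$ belongs to $Z$ exactly when

$$
(s,p)-\int_0^sn(u)\,|u'|\,dt\in\mathcal C(W).\tag{7}
$$

For $(u,\xi)\in\mathcal G$, define $\theta=\Phi(u,\xi)$ by

$$
\theta(x)=u(t)\quad\text{whenever}\quad\xi([0,t))\le x\le\xi([0,t]).
$$

Since $|u(t')-u(t)|\le\xi((t,t'))$, this function is well defined and $1$-Lipschitz. It has the same end values, range, and words as $u$, and $\int n(\theta)\,dx=\int n(u)\,d\xi$. So $\theta\in\Gamma_v$.

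The inequalities defining $\theta$ persist under limits of $(t,\xi)$, so $\Phi$ is continuous. Also $\Phi(\theta,dt)=\theta$ for $\theta\in\Gamma_v$. Thus $\Gamma_v$ is a retract of $\mathcal G$. By Lemma 6(1), it suffices to prove that $Z$ has trivial shape.

*Step 2: separating the extrema.* Let $k=|\sigma|$. A partition $0=t_0\le t_1\le\dots\le t_k=s$ is *adapted* to $u$ if, on each $[t_{j-1},t_j]$, the function $u$ attains the global extremum named by the $j$th sign of $\sigma$. Let $Z_j$ be the compact set of tuples $(u,t_1,\dots,t_j)$ with $u\in Z$ that can be completed to an adapted partition. Then $Z_0=Z$.

Fix a point of $Z_{j-1}$. The condition on $[t_{j-1},t_j]$ bounds $t_j$ from below, and the possibility of completing the partition bounds it from above. So the fibres of $Z_j\to Z_{j-1}$ are nonempty intervals. By Lemma 6(2), it suffices to prove that the projection $Z_{k-1}\to Z$ is null-homotopic.

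*Step 3: removing oscillations.* On a piece $[t_{j-1},t_j]$ with sign $-$, and for $0\le\lambda\le1$, put

$$
\check u(t)=\max\Big\{\min_{[t_{j-1},t]}u,\ \min_{[t,t_j]}u\Big\},\qquad
u_\lambda=\max\big\{\check u,\ \min\{u,\ b-\lambda(b-a)\}\big\}.
$$

On pieces with sign $+$, use the mirror image of these formulas. The function $u_\lambda$ is $1$-Lipschitz and depends continuously on $u$, the partition, and $\lambda$. It agrees with $u$ at the ends of each piece and at the required extrema. Hence it lies in $K$, has range $W$, and contains $\sigma$.

Where $\check u<u$, both running minima are locally constant. So $u_\lambda$ is locally constant on the open set $\{u_\lambda\ne u\}$. Elsewhere $u_\lambda'=u'$ almost everywhere. Replacing $u$ by $u_\lambda$ therefore adds an element of $\mathcal C(W)$ to the left side of (7), and $u_\lambda\in Z$.

We have $u_0=u$, while $u_1$ is monotone between consecutive required extrema, before the first, and after the last. Thus $u_1=\zeta_{\sigma,W}\circ\varphi$. Here $\varphi$ is a nondecreasing $1$-Lipschitz map of $[0,s]$ onto $[0,\ell]$, and $\ell\le s$ is the duration of the zigzag. The map $\varphi$ is unique, so by compactness it depends continuously on $u_1$.

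Deform $\varphi$ linearly to $t\mapsto\ell t/s$. Then contract $W$ within $D$, using Lemma 3(3). During both deformations the left side of (7) equals $R_\sigma(W)$, so they stay in $Z$. The final map is constant. □

The next lemma is the only place where critical lengths matter. Its first part is the usual maximum principle computation for the Dubins vehicle (cf. [5]).

**Lemma 7.** *If $s$ is not critical, then $\Gamma$ is an ANR. For given $X$, $Y$, and $\phi$, each compact subinterval of $(|p|,\infty)$ contains only finitely many critical lengths.*

Proof. Let $E(\theta)=\int_0^se^{i\theta}dt$. We claim that, for each $\theta\in\Gamma$, the convex set $E'(\theta)(K-\theta)\subset\mathbb C$ is a neighbourhood of $0$.

If not, there is a $\psi$ with $\int\sin(\theta-\psi)(\eta-\theta)\,dt\ge0$ for all $\eta\in K$. Let $\Lambda$ be a primitive of $\sin(\theta-\psi)$. Integration by parts shows that $\theta'$ maximizes $\int\Lambda w$ subject to $|w|\le1$ and $\int w=2\alpha$. After adding a suitable constant to $\Lambda$, we therefore have $\theta'=\operatorname{sgn}\Lambda$ almost everywhere on $\{\Lambda\neq0\}$. Almost everywhere on $\{\Lambda=0\}$ we have $\sin(\theta-\psi)=0$. Hence $H=|\Lambda|+\cos(\theta-\psi)$ is constant. Since $\theta$ is not constant, $H>-1$.

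- If $H>1$, the path is a single arc.
- If $H=1$, the path consists of an arc, then segments of heading $\psi$ and full circles, then another arc. Deleting the full circles leaves a CSC path.
- If $|H|<1$, the zeros of $\Lambda$ are simple. The heading stays in one component of $\{x:\cos(x-\psi)\le H\}$, which has width less than $2\pi$. It has slope $\pm1$ and reverses exactly at the ends of that component. So it is a zigzag, or the path consists of at most two arcs.

In each case $s$ is critical. This proves the claim.

By compactness and a partition of unity, there are $\epsilon>0$ and continuous maps $\eta_1,\dots,\eta_4$ from a neighbourhood of $\Gamma$ in $K$ to $K$ with

$$
|E'(\theta)(\eta_j(\theta)-\theta)-\epsilon\, i^j|\le\epsilon/8 .
$$

Put $x_j=\max\{0,\operatorname{Re}(i^{-j}(p-E(\theta)))\}/\epsilon$ and $N(\theta)=\theta+\sum_jx_j(\eta_j(\theta)-\theta)$. When $|E(\theta)-p|$ is small, $N(\theta)$ lies in $K$, and Taylor's formula gives a constant $C$ with

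$$
|E(N(\theta))-p|\le\tfrac12|E(\theta)-p|,\qquad\|N(\theta)-\theta\|\le C\,|E(\theta)-p|.
$$

The iterates of $N$ converge uniformly to a retraction of a neighbourhood onto $\Gamma$. So $\Gamma$ is an ANR.

The four kinds of CSC path give at most four lengths modulo $2\pi$. For a zigzag, $z=0$ in (2) gives

$$
|q_\sigma|^2=4(r_+-r_-)^2+16\,r_+r_-\sin^2\beta .\tag{8}
$$

This leaves at most two values of $\beta\in(0,\pi)$, and each determines $c\in(-\pi,\pi)$. On a compact interval of lengths, Lemma 1 allows only finitely many words. □

We now assemble the sets $\Gamma_v$ by a nerve argument.

**Proposition 3.** *There is a shape equivalence $\Gamma\to|\mathcal P|$. It is a homotopy equivalence if $s$ is not critical.*

Proof. List the visits of $\theta\in\Gamma$ to its two extrema in order, and suppress repetitions. This gives the largest word contained in $\theta$. By (4), the cells $v$ with $\theta\in\Gamma_v$ are then exactly those at or below one particular cell. Consequently the sets $\Gamma_v$ cover $\Gamma$, they decrease as $v$ increases, and

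$$
\Gamma_v\cap\Gamma_{v'}=\bigcup_{w\ge v,\,v'}\Gamma_w .
$$

Let $\Delta=|\mathcal P|$, and let $\Delta_v$ be the cone spanned by the cells $w\ge v$. These cones have the same three properties. Maps on $\Gamma$ or $\Delta$ can therefore be built one cell at a time, from the top down. Since each $\Delta_v$ is a contractible ANR, this gives a map $f:\Gamma\to\Delta$ with $f(\Gamma_v)\subset\Delta_v$. Extend $f$ to an open neighbourhood $O$ of $\Gamma$ in $K$, which may be taken arbitrarily small.

Let $\Delta_v^+$ be the union of the open stars of the vertices of $\Delta_v$. It deformation retracts onto $\Delta_v$. Using Proposition 2 and working from the bottom up, choose open sets

$$
\Gamma_v\subset O_v\subset O_v'\subset O_v''\subset f^{-1}(\Delta_v^+)
$$

such that the two middle inclusions are null-homotopic, and $O_w''\subset O_v$ whenever $w>v$. We make three constructions from the top down.

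First, define $g:\Delta\to O$ with $g(\Delta_v)\subset O_v'$. The base of the cone $\Delta_v$ has already been mapped into $O_v$, so the map extends over the cone within $O_v'$.

Second, construct a homotopy from $gf|_\Gamma$ to the inclusion $\Gamma\to O$ that keeps $\Gamma_v$ in $O_v''$. On the part of $\Gamma_v\times[0,1]$ where it is already defined, it takes values in $O_v'$. It is thus null-homotopic in $O_v''$, and it extends.

Third, construct a homotopy from $fg$ to the identity of $\Delta$. This is possible because both maps send $\Delta_v$ into the contractible ANR $\Delta_v^+$.

Now let $\Omega$ be an ANR. A map $h:\Gamma\to\Omega$ extends to some $O$, and then $h\simeq(hg)f$. If $h_0,h_1:\Delta\to\Omega$ satisfy $h_0f\simeq h_1f$ on $\Gamma$, they do so on some $O$, and composing with $g$ gives $h_0\simeq h_1$. So $f$ is a shape equivalence. Lemma 7 gives the last assertion. □

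### 3.3 Computation of the Complex

**Proposition 4.** *Suppose that $\operatorname{Im}p\ge0$.*

- *(I) If no $P_\sigma$ is disconnected, then $|\mathcal P|=|\mathcal N|$.*
- *(II) If, for some $m$, $P_{B_m}$ is disconnected and $P_{U_m}$ is connected, then $|\mathcal P|\simeq\Sigma|\mathcal M|$.*
- *(III) Otherwise, $|\mathcal P|\simeq|\mathcal N|\vee\Sigma|\mathcal M|$. The two summands are never spheres of the same even dimension.*

Proof. Case (I) is immediate from (4). For the other cases, note that Remark 1, Proposition 1(1), and (4) give

$$
P_{V_m}\text{ has a low window}\ \Longrightarrow\ P_{A_{m+1}},\ P_{U_m},\ P_{V_m}\text{ have high windows}.\tag{9}
$$

*Case (II).* By Remark 1, $P_{U_m}$ contains the low windows of $P_{B_m}$. So it lies in the lower component of $P_{B_m}$ and has no high window. By (9), $P_{V_m}$ has no low window, so it is not disconnected. It contains the high windows of $P_{B_m}$, and therefore lies in the upper component. By (4), $P_{A_{m+1}}=\emptyset$.

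For every word of length at most $2m$, the set $P_\sigma$ has both low and high windows. Hence every cell is low or high. The low cells form a downward closed set whose largest element belongs to $U_m$. The high cells form one whose largest element belongs to $V_m$. Thus $|\mathcal P|$ is the union of two cones that meet in $|\mathcal M|$, and it is homotopy equivalent to $\Sigma|\mathcal M|$.

*Case (III).* Call a cell *top* if its component is the only one or the upper of two. We first show that the top cells form a downward closed set. It suffices to check that top components are nested for the pairs $(\tau,\sigma)$ in (6), and for $(B_m,V_m)$ and $(V_m,A_{m+1})$. This is clear if $P_\tau$ is connected or if $P_\sigma$ has a high window. So let $P_\tau$ be disconnected.

- For $(B_m,V_m)$, the set $P_\sigma$ has a high window by Proposition 1(2) and Remark 1.
- For $(V_m,A_{m+1})$, it has one by Proposition 1(2) and (9).
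- For the pairs in (6), Proposition 1(3) applies unless the top component of $P_\sigma$ is low. In that event $P_\sigma$ is connected, so $\sigma\ne U_m$ because we are not in case (II). Then $\sigma$ is even, and $P_\sigma$ has a high window.

Thus the top cells form a copy of $\mathcal N$.

The low cells form another downward closed set $\mathcal L$, with at most one cell for each word. By Proposition 1(2), $\mathcal L$ is nonempty and every cell is top or low. By Remark 1, a longest word of $\mathcal L$ ends in $+$. It is therefore unique, and $|\mathcal L|$ is a cone.

We claim that the two sets meet in $\mathcal M$. Otherwise some $P_\sigma$ is connected and low, but not high. By Proposition 1(1) and (9), $\sigma=U_m$ for some $m$, and $P_{V_m}$ has no low window. By (4) and Proposition 1(2), no word of length at least $2m+1$ then has a disconnected set. The set $P_{B_m}$ has low and high windows, and it is connected because we are not in case (II). Hence all words of length at most $2m$ lie in $\mathcal M$. We would be in case (I), which proves the claim.

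So $|\mathcal P|$ is obtained by attaching a contractible complex to $|\mathcal N|$ along $|\mathcal M|$. Since $\mathcal M\ne\mathcal N$, Remark 3 shows that $|\mathcal M|$ is contractible or is coned off in $|\mathcal N|$ by a longer word. The inclusion is therefore null-homotopic, and $|\mathcal P|\simeq|\mathcal N|\vee\Sigma|\mathcal M|$.

Finally, suppose that both summands are $\mathbb S^{2m-2}$. Then $\mathcal N$ consists of the words of length at most $2m$, and $\mathcal M$ of those of length at most $2m-1$. By Remark 1, $P_{B_m}$ has neither a low nor a high window, so it is connected. The disconnected set must be $P_{A_m}$. Proposition 1(3) now places $P_{B_m}$ in both components of $P_{A_m}$, which is impossible. □

### 3.4 Realization of All Types

We first treat *aligned endpoints* with zero turning, meaning $\alpha=0$ and $p=d>0$. For $k\ge2$, $m\ge1$, and $0<\beta<\pi$, put

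$$
d_k=4\sqrt{\lfloor k/2\rfloor\lceil k/2\rceil},\qquad
\ell_{2m}(\beta)=4m\beta,\qquad
\ell_{2m+1}(\beta)=4m\beta+4\arctan\frac{\sin\beta}{\sqrt{1+1/m}+\cos\beta}.
$$

If $d\ge d_k$, let $I_k=\emptyset$. Otherwise let

$$
I_k=\big(\ell_k(\beta_k),\ \ell_k(\pi-\beta_k)\big),\qquad\beta_k=\arcsin(d/d_k).
$$

The constants $d_k$ also appear as thresholds in the free-length problem [12].

**Proposition 5.** *For aligned endpoints and zero turning, $I_2\subset I_3\subset\cdots$, and the union of these intervals is $(d,\infty)$. If $k$ is the least index with $s\in I_k$, then $|\mathcal P|=\mathbb S^{k-3}$.*

Proof. Here $\mu_\sigma=2r_-\chi_{[a,0]}+2r_+\chi_{[0,b]}$. We first show that

$$
P_\sigma\text{ has a low window}\iff s-d\ge4\pi r_- .\tag{10}
$$

If the inequality holds, then $[-2\pi,0]\in P_\sigma$. If it fails, then $W(\min J)=[a,0]$ with $-2\pi<a<0$. There $z=d+2r_-\int_0^{\hat a}e^{it}dt$ is nonzero, with argument in $(0,\hat a)$. So this window is not in $P_\sigma$, and Lemma 3(3) gives (10). Symmetrically, there is a high window exactly when $s-d\ge4\pi r_+$.

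If $P_\sigma$ were disconnected, Proposition 1(2) would give $s-d\ge4\pi r$ with $r=\max\{r_-,r_+\}$. Lemma 4 would give $B_r\in\mathcal M$, and (4) would give $\sigma\in\mathcal M$, a contradiction. So case (I) applies.

The map $\theta\mapsto-\theta$ shows that the two words of a given length $k$ are both in $\mathcal N$ or both outside it. It remains to prove that they are outside $\mathcal N$ exactly when $s\in I_k$. The nesting and the union then follow from (4) and Lemma 1.

Take the word with $r_-=m=\lfloor k/2\rfloor$. If $s-d\ge4\pi m$, it lies in $\mathcal N$ by (10). Suppose that $s-d<4\pi m$. Then $P_\sigma$ has no low or high window. Also, every window in $Q_\sigma$ has width less than $2\pi$, because $s-d\ge\int(1-\cos t)\,d\mu_\sigma$ there.

Along a component of $G$, the residual is $\rho\,n(\psi)$ with $\psi\in W(c)$. Either $\rho$ vanishes somewhere, or $\psi$ moves continuously from $b$ at the entry to $a$ at the exit. Hence $\sigma\in\mathcal N$ if and only if

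$$
R_\sigma(W)=\rho\,n(0),\quad\rho\ge0,\quad\text{for some }W\text{ with }a<0<b,\ \beta<\pi.\tag{11}
$$

The vanishing of $\operatorname{Im}z$ reads $\sqrt{r_-}\sin(-a/2)=\sqrt{r_+}\sin(b/2)$. For each $\beta\in(0,\pi)$ this has exactly one solution. The corresponding zigzag has length $\ell_k(\beta)$ and displacement $d_k\sin\beta$. Their difference

$$
g_k(\beta)=\ell_k(\beta)-d_k\sin\beta=\int(1-\cos t)\,d\mu_\sigma
$$

has derivative $4r_+(1-\cos b)>0$, and it maps $(0,\pi)$ onto $(0,4\pi m)$. Thus (11) says that $d\ge d_k\sin\beta$, where $g_k(\beta)=s-d$.

Altogether, $\sigma\notin\mathcal N$ exactly when $s-d=g_k(\beta)$ for some $\beta\in(0,\pi)$ with $d_k\sin\beta>d$. This is the condition $s\in I_k$. □

Wedges appear when the final point is moved slightly off the axis.

**Proposition 6.** *For all $m\ge1$ and $k\ge2m+1$, both $\mathbb S^{k-2}\vee\mathbb S^{2m-1}$ and $\mathbb S^{k-2}\vee\mathbb S^{2m-2}$ occur as the homotopy type of $|\mathcal P|$ at noncritical lengths.*

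Proof. Take $\alpha=0$, so that $P_{A_j}=P_{B_j}$ for all $j$. Call a window *strict* for $\sigma$ if both inequalities in (3) are strict. This is an open condition on the window and on $(s,p)$.

Begin with aligned endpoints and $s=d+4\pi m$. By the preceding proof, the words of length $k+1$ lie in $\mathcal N$ exactly when $d\ge d^*$, where $d^*=d_{k+1}\sin g_{k+1}^{-1}(4\pi m)>0$. At $d=d^*$, the window $W^*$ supplied by (11) is strict for all shorter words, by (1).

Fix $d$ slightly smaller than $d^*$. By openness, compactness, and (10), the following hold for all $(s,p)$ near $(d+4\pi m,d)$:

- $\mathcal N$ consists of the words of length at most $k$, and $W^*\in P_\sigma$ for each of them;
- $P_{V_m}$ has no low window, and neither does any $P_\sigma$ with $|\sigma|>2m+1$.

Now fix $p=de^{i\omega}$, with $\omega>0$ so small that these statements apply and the centre of $W^*$ exceeds $c_0=\omega-\pi$. Let $s=d+4\pi m+\epsilon$. For $\epsilon=0$ and $\beta\le\pi$,

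$$
R_{B_m}(W)=d\,n(\omega)+2m\int_b^{\hat a}n\,dt,\qquad R_{U_m}(W)=R_{B_m}(W)-2\int_0^bn\,dt .\tag{12}
$$

Two consequences of (12) will be used.

(a) No window with centre $c_0$ lies in $P_{U_m}$. For $\beta\le\pi$, the function $\cos(t-c_0)-\cos\beta$ is nonnegative on $W$ and nonpositive on $[b,\hat a]\ni\omega$. Its integral against the signed measure representing $R_{U_m}(W)$ in (12) is negative, so $W\notin P_{U_m}$. For $\beta=\pi$ this means $W\notin Q_{U_m}$, which also excludes wider windows.

(b) If the arc $[b,\hat a]$ is nontrivial and sufficiently short compared with its distance from $\omega$, then $W$ is strict for $B_m$. If also $b=0$, it is strict for $U_m$.

Statement (a) persists for small $|\epsilon|$, and so does (b) for any finite set of windows. Thus $P_{U_m}$ has windows with centres on both sides of $c_0$, and it is disconnected. No word of length at least $2m+1$ lies in $\mathcal M$.

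If $\epsilon>0$, the windows of width $2\pi$ lie in $Q_{B_m}$. By Lemma 4, $\mathcal M$ consists of the words of length at most $2m$. No $P_{B_j}$ is disconnected, and case (III) gives $\mathbb S^{k-2}\vee\mathbb S^{2m-1}$.

If $\epsilon<0$, the windows of width $2\pi$ are not in $Q_{B_m}$. For $B_m$, the window $W(c_0)$ has $z=(d+4m\sin\beta)e^{i\omega}$ with $b<\omega<\hat a$. So $c_0\notin G$, and $P_{B_m}$ is disconnected.

When $m\ge2$, let $\sigma$ have length $2m-1$. At $\epsilon=0$ the window $[\omega-2\pi,\omega]$ is strict for $\sigma$. A fixed disc of windows around it therefore lies in $P_\sigma$ for small $|\epsilon|$. By (b), this disc meets $P_{B_m}$ on both sides of $c_0$. It joins the low and high components of $P_{B_m}$ within $P_\sigma$, so $\sigma\in\mathcal M$.

Thus, for $\epsilon<0$ and every $m\ge1$, $\mathcal M$ consists of the words of length at most $2m-1$. The only disconnected $P_{B_j}$ is $P_{B_m}$, and $P_{U_m}$ is disconnected too. Case (III) gives $\mathbb S^{k-2}\vee\mathbb S^{2m-2}$.

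By Lemma 7, $\epsilon$ can be chosen with either sign so that $s$ is not critical. □

The main result collects these propositions.

**Theorem 1.** *Let $X$ and $Y$ be oriented points in the plane, and let $s$ exceed the distance between them. Let $\Gamma=\Gamma_{s,\phi}(X,Y)$, normalized as in Section 2 with $\operatorname{Im}p\ge0$.*

1. *$\Gamma$ is shape equivalent to $|\mathcal N|$, $\Sigma|\mathcal M|$, or $|\mathcal N|\vee\Sigma|\mathcal M|$, according to cases (I), (II), and (III) of Proposition 4. If $s$ is not critical, this is a homotopy equivalence. The critical lengths have no accumulation point in $(|p|,\infty)$.*

2. *The homotopy types of the nonempty spaces $\Gamma$ with noncritical $s$ are exactly*
$$
\text{a point},\qquad \mathbb S^j\ \ (j\ge0),\qquad\mathbb S^j\vee\mathbb S^l\ \ (0\le j<l,\text{ or }j=l\text{ odd}).
$$
*At critical lengths, a nonempty $\Gamma$ is shape equivalent to one of these. If $|\phi|\ge2\pi$, only the point occurs.*

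3. *For every $s$, the space $\Gamma$ has at most two connected components. It has two exactly in the following cases.*
   - *$P_{B_1}\ne\emptyset$ and $P_{U_1}=P_{V_1}=\emptyset$. The component of a path is then determined by whether its minimum heading occurs before or after its maximum heading.*
   - *$P_{A_1}$ is disconnected. The component of a path is then determined by the component of $P_{A_1}$ containing its range of headings.*

   *If $s$ is not critical, two paths in the same component can be deformed into each other through curvature-bounded paths of length $s$ from $X$ to $Y$.*

Proof. Statement (1) combines Propositions 3 and 4 with Lemma 7.

By Remark 3 and Proposition 4, no type outside the list in (2) occurs. Propositions 5 and 6 realize all the spheres and wedges. If $|\phi|\ge2\pi$, every window has width at least $2\pi$, so $G=J$ for every word of $\mathcal N$. Case (I) then applies with $\mathcal N=\mathcal M$. By Remark 1, a longest word ends in $+$, so $|\mathcal N|$ is empty or a cone. Closed paths with $\phi=2\pi$ and $s>2\pi$ realize the point.

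No space in the list has more than two components. Each case in (3) splits $\Gamma$ into two nonempty closed sets in the stated way, by Lemma 1 and (4). Conversely, suppose that $\Gamma$ is disconnected. Either $|\mathcal N|=\mathbb S^0$, which is the first case, or $\mathcal M=\emptyset$ and some $P_\sigma$ is disconnected. In the latter event, Proposition 1 and (4) show that $P_{A_1}$ has low and high windows. Since $A_1\notin\mathcal M$, it is disconnected. Finally, the components of an ANR are path-connected. □

## 4 Examples

**Aligned endpoints.** Let the final point lie three turning radii straight ahead of the initial point, with the same heading and zero total turning. Proposition 5 gives the following values, where $I_1=\emptyset$.

| $k$ | $d_k$ | $I_k$ | Type of $\Gamma$ for $s\in I_k\setminus I_{k-1}$ |
|---|---|---|---|
| 2 | $4$ | $(3.392,\ 9.174)$ | empty |
| 3 | $4\sqrt2$ | $(3.157,\ 13.340)$ | $\mathbb S^0$ |
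| 4 | $8$ | $(3.075,\ 22.058)$ | $\mathbb S^1$ |

The first row is the interval of unattainable lengths from [7]. At $s=3.3$, paths exist, but none can be deformed into its mirror image at constant length. At $s=3.1$, any two paths can be deformed into each other, but some loops of paths cannot be contracted. The dimension of the sphere tends to infinity both as $s\downarrow3$ and as $s\to\infty$.

**Closed paths.** Let $X=Y$. By (8), the critical lengths are the multiples of $2\pi$, and we take $s$ outside this set. If $\phi\ne0$, the space is empty or contractible by Theorem 1(2).

Let $\phi=0$ and $m=\lfloor s/4\pi\rfloor$. For the word $A_{m+1}$, every $W(c)$ has $\beta<\pi$ and $z=-4(m+1)e^{ic}\sin\beta$. Hence $P_{A_{m+1}}=\emptyset$, and for $m=0$ the space is empty. For $m\ge1$, Lemma 4 gives $B_m\in\mathcal M$, so $U_m,V_m\in\mathcal N$ by Remark 1. Neither of their sets is disconnected, since Proposition 1(2) and Remark 1 would then make $P_{A_{m+1}}$ nonempty. Case (I) gives

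$$
\Gamma_{s,0}(X,X)\simeq\mathbb S^{\,2\lfloor s/4\pi\rfloor-1}.
$$

Thus each additional $4\pi$ of length, enough for one more figure eight, raises the dimension by two.

## 5 Conclusions

The space of planar curvature-bounded paths with given endpoints, total turning, and length has been reduced to a finite complex defined by the inequalities (3). The reduction is a homotopy equivalence outside a discrete set of lengths. At the remaining lengths it is a shape equivalence, and whether it is also a homotopy equivalence there is not settled here.

A nonempty space has the type of a point, a sphere, or a wedge of two spheres, and the possible dimensions have been listed exactly. For a fixed total turning and a noncritical arrival time, a vehicle therefore has at most two classes of plans under continuous deformation. The extreme headings of a plan, and the order in which they occur, determine its class.
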